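\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\sr}{\mathrm{sr}}

\title{How Much Must Stochastic Optimization Slow Down\\ in a Given Number Format?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rounding gradients to few bits shrinks them and slows training. We determine the unavoidable slowdown, with its exact leading constant, for smooth strongly convex problems with finite-variance gradients. Consider any fixed symmetric format with rounding thresholds $t_1<\dots<t_n$. In dimension $d$ and after $T$ steps, the minimax error over all optimizers and all loss-scaling policies exceeds the full-precision error by the factor
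\[
(1+o(1))\,\frac{\log(dT)}{4\m},\qquad \m=1+\sum_{j<n}\frac{t_{j+1}-t_j}{t_{j+1}+t_j}.
\]
SGD attains this value with one random loss scale per step. For floating-point formats of growing range the slowdown is a staircase. It equals the number of copies of the dynamic range needed to cover a ratio $\sqrt{dT}$, times an explicit mantissa factor below $1.04$. When scales may depend on the current gradient, the same laws hold with the block size in place of $dT$. We also find the exact constant for stochastic rounding. With optimal scaling, it is $27\%$ slower than round-to-nearest on the FP4 grid.
\end{abstract}

\section{Introduction}
Large models are trained with gradients stored in sixteen, eight or even four bits. Such a format flushes small entries to zero and saturates large ones, so the gradient is first multiplied by a loss scale~\cite{mixed} or by one scale per block~\cite{mx}. Yun~\cite{yun} proposed to explain the slowdown in these formats by \emph{shrinkage}. If the rounded gradient is $\tilde g=qg+\varepsilon$ with centered noise $\varepsilon$, then SGD runs with its stepsize multiplied by $q$, and the classical $O(1/T)$ bound~\cite{bcn} holds with a worse constant.

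That account leaves three questions open. The model is assumed, and deterministic rounding does not satisfy it. The factor $q$ is measured on an example rather than derived from the format. Finally, a weaker upper bound does not show that any slowdown is necessary: a better stepsize, scaling policy or optimizer might remove it.

\paragraph{Our contribution.}
We answer all three by computing the minimax error of optimization from rounded gradients, with no assumption on the rounding error. The outcome can be summarized as follows.
\begin{center}
\emph{A random scale turns rounding into shrinkage by an explicit factor $q$. SGD with its stepsize divided by $q$ is then $1/q$ times slower than in full precision, and no method does better.}
\end{center}
Theorem~\ref{thm:fixed} gives $q\sim4\m/\log(dT)$ for every fixed format. In particular, no fixed format keeps the $1/T$ rate under loss scaling. Theorem~\ref{thm:float} treats floating-point formats of large range and locates a sharp transition at range $\sqrt{dT}$. Above it the cost is below $4\%$, even without mantissa bits. Below it the cost is at least a factor of two. Theorem~\ref{thm:sr} treats stochastic rounding. All three theorems also cover data-dependent block scales.

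\section{Related Works}
Most analyses of low-precision training concern a particular algorithm, often with stochastic rounding~\cite{gupta,qsgd,wang}. Zhao et al.~\cite{zhao} study the shrinkage bias of FP4 grids. Stochastic rounding to powers of two is known to inflate the second moment by at most $9/8$~\cite{natural}. A uniformly random rotation is known to turn deterministic rounding into scalar shrinkage~\cite{drive}.

\paragraph{Lower Bounds under Quantization.}
Existing lower bounds for optimization fix a bit budget and allow any encoder~\cite{ratq,acmt,kim}, or take the worst compressor in a class~\cite{huang}. They are tight at best up to constants and do not distinguish one format from another. For example, the factor $\max\{1,d/\text{bits}\}$ of~\cite{kim} equals one as soon as there is one bit per coordinate. Mayekar and Tyagi~\cite{ratq} observed that under a second-moment assumption the required precision can depend on $T$.

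The closest result is due to Lau and Scarlett~\cite{lau}. They prove that estimating a scalar mean of finite variance from one bit per sample costs a logarithmic factor, up to constants. Their estimator, like that of Miao~\cite{miao}, spreads its queries evenly over dyadic scales. The order $\log T$ in dimension one, and the idea of a log-uniform scale, belong to that line of work. What is new here is the exact constant for every format, the term $\log d$, the staircase, the case of data-dependent scales, and the comparison of rounding modes.

Our lower bounds use the van Trees inequality~\cite{gill} and the description of quantized Fisher information by conditional means~\cite{bho}. The number $\m$ happens to be the \emph{magnitude} of the set $\{\log t_j\}\subset\R$ in the sense of~\cite{leinster}, and we keep that name.

\section{Problem Setup}
\paragraph{Notation.}
Norms are Euclidean and logarithms are natural. A \emph{format} is a list of thresholds $0=t_0<t_1<\dots<t_n<t_{n+1}=\infty$ with $n\ge1$. It maps $x\in\R$ to the code
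\[
Q(x)=(\operatorname{sign}x,\,j),\qquad t_j\le|x|<t_{j+1}.
\]
This covers round-to-nearest and truncation on any symmetric grid, including underflow and saturation. The tie rule plays no role. Our lower bounds allow the sign of an underflowed entry to be seen, and our upper bounds do not use it. The \emph{range} $\rho$ and the \emph{magnitude} $\m$ of the format are
\[
\rho=\frac{t_n}{t_1},\qquad \m=\sum_{j=1}^n\tau_j,\qquad\text{where }\ \tau_j=\frac{t_{j+1}-t_j}{t_{j+1}+t_j}\ \ (j<n),\quad \tau_n=1.
\]
Since $\tau_j=\tanh(\frac12\log(t_{j+1}/t_j))$, we have $1\le\m\le\min\{n,\,1+\frac12\log\rho\}$. Some values for round-to-nearest follow.
\begin{center}
\begin{tabular}{c|ccccc}
 & ternary & INT4 & FP4 (E2M1) & INT8 & FP8 (E4M3)\\ \hline
$\rho$ & $1$ & $13$ & $20$ & $253$ & $4.4\cdot10^5$\\
$\m$ & $1$ & $2.23$ & $2.44$ & $3.71$ & $7.44$
\end{tabular}
\end{center}

A \emph{floating-point family} is given by a fixed nonempty set $\mathcal T\subset(0,\infty)$ with $2\mathcal T=\mathcal T$ and with finitely many points in $[1,2)$. This set encodes the mantissa. The member with $E$ octaves has exactly the thresholds $\mathcal T\cap[1,2^E]$ in $[1,2^E]$, has $O(1)$ other thresholds (such as subnormal ones), and has $\log\rho=E\log2+O(1)$. Writing $t^+$ for the successor of $t$ in $\mathcal T$, put
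\[
\eta=\frac2{\log2}\sum_{t\in\mathcal T\cap[1,2)}\frac{t^+-t}{t^++t}.
\]
Subadditivity of $\tanh$ gives $1<1/\eta\le\frac32\log2<1.04$. The maximum occurs when there are no mantissa bits.

\paragraph{Problem Setup.}
An optimizer minimizes $F:\R^d\to\R$ with $T$ calls. At each call it picks a point $w$, a fresh stochastic gradient $g=g(w,\xi)$ is drawn, and the optimizer receives a message. We consider two kinds of message.
\begin{itemize}
\item \emph{Loss scaling.} The optimizer also picks $s>0$ and receives $(Q(sg_i))_{i\le d}$.
\item \emph{Block scaling.} The coordinates form blocks of size $\nu$, where $\nu$ divides $d$. For each block the optimizer supplies positive scales $s_1,\dots,s_N$ and an arbitrary rule that selects an index $z$ from the unrounded block. It receives $z$ and the codes $Q(s_zg_i)$ of the block.
\end{itemize}
All choices may be randomized and may depend on all earlier messages. The optimizer computes exactly and returns any point $\hat w$. It has no other access to $F$ or $g$. We define the \emph{slowdown}
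\[
S=\frac{c^2T}{M}\ \inf_{\text{optimizers}}\ \sup_{(F,g)}\ \E\|\hat w-w_*\|^2,
\]
where the supremum is over the instances satisfying Assumptions~\ref{as:F} and~\ref{as:g} below. With unrounded gradients $S\to1$, as we check in the next section. The gap $F(\hat w)-F(w_*)$ lies between $c/2$ and $L/2$ times the squared distance, so it has the same order.

\section{Theoretical Analysis}
The first two assumptions are standard for full-precision SGD. All proofs are in the appendix.

\begin{assumption}[Smoothness and strong convexity]\label{as:F}
$F$ is $c$-strongly convex and $\nabla F$ is $L$-Lipschitz, where $0<c<L$. The minimizer satisfies $\|w_*\|\le D$, where $D>0$.
\end{assumption}

\begin{assumption}[Moments before rounding]\label{as:g}
For all $w$ we have $\E g(w,\xi)=\nabla F(w)$ and $\E\|g(w,\xi)\|^2\le M+M_G\|\nabla F(w)\|^2$, where $M>0$ and $M_G\ge1$.
\end{assumption}

\begin{assumption}[Asymptotic regime]\label{as:reg}
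The constants $c,L,D,M,M_G$ are fixed and $T\to\infty$. The format and $d,\nu,N$ may vary with $T$. Put
\[
\Lambda=\tfrac12\log(dT)\ \text{ for loss scaling},\qquad \Lambda=\tfrac12\log\nu\ \text{ for block scaling}.
\]
We assume $\Lambda\to\infty$ and $\log\Lambda=o(\log T)$. For block scaling we also assume $\log_2(dT)\le N\le\exp(\nu^{o(1)})$.
\end{assumption}

For loss scaling this allows every dimension from $d=1$ to $d=\exp(T^{o(1)})$. The first lemma is the usual SGD estimate under shrinkage. Let $\mathcal F_k$ be the past at step $k$, and let $\Pi$ be the projection onto $\{\|w\|\le D\}$.

\begin{lemma}\label{lem:sgd}
Under Assumption~\ref{as:F}, let $w_1=0$ and $w_{k+1}=\Pi(w_k-\alpha_k\tilde g_k)$ with $\alpha_k=1/(cq(k+\gamma))$. Suppose that
\[
\big\|q^{-1}\E[\tilde g_k\mid\mathcal F_k]-\nabla F(w_k)\big\|\le\zeta,\qquad \E[\|\tilde g_k\|^2\mid\mathcal F_k]\le q\,(V+V'\|w_k-w_*\|^2).
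\]
If $0<\epsilon\le1/4$ and $\gamma\ge\max\{1,V'/(\epsilon qc^2)\}$, then
\[
\E\|w_{T+1}-w_*\|^2\le\frac{V}{(1-2\epsilon)\,q\,c^2T}+\frac{\zeta^2}{\epsilon c^2}+D^2\Big(\frac{\gamma+1}{T}\Big)^{3/2}.
\]
\end{lemma}

The second lemma derives the shrinkage model from the format.

\begin{lemma}\label{lem:scale}
Let $0<a<b$. One can draw a scale $s$ independently of $x\in\R$, and decode $Q(sx)$ to a number $\tilde x$, so that
\begin{equation}\label{eq:shrink}
|\E\tilde x-qx|\le q|x|\,\mathbf 1\{|x|>b\},\qquad \E\tilde x^2\le q\,(x^2+a|x|)\qquad\text{for all }x.
\end{equation}
The following values of $q$ are possible.
\begin{enumerate}
\item[(i)] For any format, $q=2\m/(1+\log(2\rho b/a))$.
\item[(ii)] In a floating-point family, $q=(1-\epsilon)\eta/\kappa$ for any $\epsilon\in(0,1)$ and any integer $\kappa\ge1$ with $\log(Cb/(\epsilon a))\le\kappa(E-2)\log2$. Here $C$ depends only on $\mathcal T$.
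\end{enumerate}
\end{lemma}

The third lemma applies to all optimizers. Let $P_1,\dots,P_p$, with $p\le d$, be symmetric laws on $\R$ with $\sum_i\int x^2dP_i\le M$. Let $h_i$ be odd functions with $|h_i|\le H_i$ and $\beta_i:=\int xh_i\,dP_i>0$. An \emph{$\epsilon$-tilt} is a random vector $X\in\R^d$ with independent coordinates, together with a vector $u$, such that for each $i$ one of the following holds:
\begin{itemize}
\item $X_i$ is constant and $u_i=0$;
\item $i\le p$, $X_i$ has law $(1+\vartheta_ih_i)P_i$ with $|\vartheta_i|\le\epsilon/H_i$, and $u_i=h_i(X_i)/(1+\vartheta_ih_i(X_i))$.
\end{itemize}

\begin{lemma}\label{lem:info}
Let $J$ be the supremum of $\E\|\E[u\mid Y]\|^2$ over all $\epsilon$-tilts and all scaling choices, where $Y$ is the message produced by the gradient $X$. If $0<\epsilon\le\epsilon_0(c,L,D,M)$, then
\[
S\ \ge\ \frac{(1-\epsilon)^2\big(\sum_i\beta_i\big)^2}{M\big(J+40\,\epsilon^{-4}\,T^{-1}\sum_iH_i^2\big)}.
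\]
\end{lemma}

The three theorems below hold under Assumptions~\ref{as:F}--\ref{as:reg}, for both loss scaling and block scaling. In each of them the SGD of Lemma~\ref{lem:sgd} attains the stated value, with $q\sim1/S$.

\begin{theorem}[Arbitrary Format]\label{thm:fixed}
Every sequence of formats has $S\ge(1-o(1))\Lambda/(2\m)$. If $\log\rho=o(\Lambda)$, and in particular if the format is fixed, then
\[
S=(1+o(1))\,\frac{\Lambda}{2\m}.
\]
Thus $S\sim\log(dT)/(4\m)$ for loss scaling and $S\sim\log\nu/(4\m)$ for block scaling.
\end{theorem}

Under loss scaling, entries of every size between $\sqrt{M/d}$ and $\sqrt{MT}$ can carry a relevant part of the mean. This interval has logarithmic length $\Lambda$, and one call resolves an effective length $2\m$ of it. A block scale detects the rare large gradients, which removes $\log T$. It cannot remove the spread of sizes inside a block.

\begin{theorem}[Floating-Point Format of Large Range]\label{thm:float}
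Fix a floating-point family. Suppose that $\Lambda/\log\rho\to\lambda\in[0,\infty)$, where $\lambda$ is not a positive integer. Then
\[
S\ \longrightarrow\ \frac{\lfloor\lambda\rfloor+1}{\eta}.
\]
\end{theorem}

The case $\lambda=\infty$ is Theorem~\ref{thm:fixed}, so the two theorems cover every exponent range away from the jumps.

Now fix a grid $0=v_0<v_1<\dots<v_n$ with $n\ge2$. \emph{Stochastic rounding} keeps the sign and sends a magnitude $t\le v_n$ to one of its two neighboring grid points, so that the mean is $t$. Larger magnitudes go to $v_n$. Coordinates are rounded independently. For $2\le j\le n$ put $\ell_j=\log(v_j/v_{j-1})/(v_j-v_{j-1})$, and set $\ell_{n+1}=0$ and $v_{n+1}=\infty$.

\begin{theorem}[Stochastic Rounding]\label{thm:sr}
If $Q$ is replaced by stochastic rounding on a fixed grid, then
\[
S=(1+o(1))\,\frac{\Lambda}{2\m^{\sr}},\qquad \m^{\sr}=\sum_{j=2}^n\tau_j^{\sr},\qquad \tau^{\sr}_j=\frac{v_j(\ell_j-\ell_{j+1})^2}{1/v_{j-1}-1/v_{j+1}}.
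\]
\end{theorem}

On the FP4 grid $\{0,\frac12,1,\frac32,2,3,4,6\}$, round-to-nearest has $\m=2.436$, while $\m^{\sr}=1.914$. The ratio is $1.27$. Stochastic rounding is often regarded as indispensable for gradients; see the discussion in~\cite{kim}. Here one random scale per step replaces it and performs strictly better.

\begin{remark}[What the Bits Buy]
A $b$-bit format has $\m\le n\le2^{b-1}$, so a bounded slowdown requires $b\ge\log_2\Lambda-O(1)$. By Theorem~\ref{thm:float}, a format with $\log_2\Lambda+O(1)$ exponent bits and no mantissa already has $S\to\frac32\log2$. An integer format has $\m=1+\sum_{j<n}1/(2j)=O(b)$ and therefore needs $\Omega(\Lambda)$ bits. In the usual integer and floating-point formats consecutive thresholds differ by a factor of at most $3$, and concavity of $\tanh$ then gives $\m\ge(1+\frac12\log\rho)/\log3$. So at a fixed range, additional precision raises $\m$ by less than $10\%$.
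\end{remark}

\paragraph{Comparison with full precision.}
For unrounded gradients, Lemma~\ref{lem:sgd} with $q=1$ gives $S\le1+o(1)$. Lemma~\ref{lem:info} with $P_1$ uniform on $\pm\sqrt M$ and $h_1=\operatorname{sign}$ gives $S\ge1-o(1)$. Hence $S$ is asymptotically the ratio of the two minimax errors. By Theorem~\ref{thm:fixed}, this ratio is unbounded for every fixed format under loss scaling. Consequently the hypotheses that yield the $O(1/T)$ rate in~\cite{yun} cannot hold uniformly on our class for any such format.

\paragraph{Comparison with common scaling rules.}
The optimal scale varies continuously and lets entries overflow on purpose. Dropping either feature in the usual way is costly for every optimizer.

\begin{proposition}\label{prop:rules}
(i) Fix a deterministic format. If loss scales must be powers of two, then the minimax error is bounded away from zero uniformly in $T$.

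(ii) Use stochastic rounding, and fix $d$ and $\nu$ with $\sqrt{\nu-1}\ge3v_n/v_1$. Suppose that the scale of each block $x$ is a function of $\|x\|_\infty$, is at most $v_n/\|x\|_\infty$, and is reported exactly. Then $\liminf_{T\to\infty}S\ge v_1\sqrt{\nu-1}/(5v_n)$.
\end{proposition}

\section{Conclusion}
In the model studied here, shrinkage accounts for the whole minimax slowdown. The factor $q$ can be computed from the format and depends mainly on its range. Dividing the stepsize by $q$ is optimal, but a factor $1/q$ in the error remains.

These results are worst-case and asymptotic, and the $o(1)$ terms decay slowly. They do not predict constants for blocks of 16 or 32 entries. As in~\cite{yun}, the objective is strongly convex, the weights are exact and the gradient is rounded once. Error feedback and rotations need further access to the unrounded gradient and lie outside the model. We have not determined the behavior at the jumps in Theorem~\ref{thm:float}.

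\newpage
\appendix
\begin{center}{\LARGE\textbf{Appendix}}\end{center}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:sgd}}]
Write $e_k=\E\|w_k-w_*\|^2$ and $\hat k=k+\gamma\ge2$. We use that $\Pi$ is nonexpansive, that $\langle\nabla F(w),w-w_*\rangle\ge c\|w-w_*\|^2$, and that $2\zeta r\le\epsilon cr^2+\zeta^2/(\epsilon c)$ for all $r$. With the choice of $\gamma$, these give
\[
e_{k+1}\le\Big(1-\frac{2-2\epsilon}{\hat k}\Big)e_k+\frac{V}{qc^2\hat k^2}+\frac{\zeta^2}{\epsilon c^2\hat k}.
\]
We claim that
\[
e_k\le\frac{V}{(1-2\epsilon)qc^2\hat k}+\frac{\zeta^2}{\epsilon c^2}+D^2\Big(\frac{\gamma+1}{\hat k}\Big)^{3/2}.
\]
This holds for $k=1$. The three terms pass from $k$ to $k+1$ because, respectively, $\hat k^{-1}-\hat k^{-2}\le(\hat k+1)^{-1}$, $2-2\epsilon\ge1$, and $1-3/(2\hat k)\le(1+1/\hat k)^{-3/2}$. Take $k=T+1$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:scale}}]
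The decoders will be odd, so we may assume $x>0$.

\emph{Part (i).} Let $K_j(t)$ be the probability that a magnitude $t$ receives the index $j$. Here $K_j$ is the indicator of $[t_j,t_{j+1})$. Set $\phi_0=0$, and for $j\ge1$ set
\[
I_j=\int_0^\infty K_j(t)\,t^{-2}dt,\qquad I_j'=\int_0^\infty K_j(t)\,t^{-3}dt,\qquad \phi_j=I_j/I_j'.
\]
Then $\phi_j$ is the harmonic mean of $t_j$ and $t_{j+1}$, so $\max_j\phi_j=2t_n$. The identity
\begin{equation}\label{eq:cell}
\Big(\int_y^{y'}t^{-2}dt\Big)^2\Big/\int_y^{y'}t^{-3}dt=2\,\frac{y'-y}{y'+y}\qquad(0<y<y'\le\infty)
\end{equation}
shows that $\phi_jI_j=\phi_j^2I_j'=2\tau_j$.

Let $r_0=a/\max_j\phi_j$, $r_1=b/t_1$ and $A=1+\log(r_1/r_0)$. Draw $r\in(0,r_1]$ with density $1/(A\max\{r,r_0\})$ and use the scale $s=1/r$. Decode the index $j$ as $\tilde x=\max\{r,r_0\}\phi_j$. The substitution $t=x/r$ gives
\[
\E\tilde x=\frac1A\sum_j\phi_j\int_0^{r_1}K_j(x/r)\,dr=\frac xA\sum_j\phi_j\int_{x/r_1}^\infty K_j(t)\,t^{-2}dt.
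\]
With $q=2\m/A$, this lies in $[0,qx]$, and it equals $qx$ when $x\le b$. In the same way,
\[
\E\tilde x^2\le\frac1A\sum_j\phi_j^2\int_0^\infty(r+r_0)K_j(x/r)\,dr=\frac1A\sum_{j\ge1}\phi_j^2\,(x^2I_j'+r_0xI_j)\le q(x^2+ax).
\]

\emph{Part (ii).} On each cell $[t,t^+)$ of the infinite set $\mathcal T$, let $\phi$ equal the harmonic mean of the endpoints. Then $\phi(2y)=2\phi(y)$. By~\eqref{eq:cell}, both $\phi(y)y^{-2}$ and $\phi(y)^2y^{-3}$ have integral $\eta\log2$ over any octave. Draw $r\in[1,2]$ with density $1/(r\log2)$. Then
\[
\E[r\phi(x/r)]=\eta x,\qquad \E[r^2\phi(x/r)^2]=\eta x^2.
\]
Let $\underline x\in(x/2,x]$ be the largest point of $r\mathcal T$ not exceeding $x$. For a number $a'\le a/2$ chosen below, define
\[
\psi(x)=\eta^{-1}\,\E\big[r\phi(x/r)\,\mathbf 1\{a'\le\underline x\le b\}\big].
\]
Then $0\le\psi(x)\le x$, and $\psi(x)=x$ on $[2a',b]$. For $x\le b$, unfolding the periodicity gives
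\[
\psi(x)=\frac1{\eta\log2}\sum_{t\in\mathcal T\cap[1,2)}\phi(t)\Big(\frac xt-\max\Big\{\frac x{t^+},\frac{a'}t\Big\}\Big)_+.
\]
So $\psi$ is Lipschitz on $[0,b]$, with $|1-\psi'|\le C_1$ for some $C_1\ge1$ depending only on $\mathcal T$. Put $C=2C_1^2$ and $a'=\epsilon a/C$.

Partition $[a',b]$ into $\kappa$ intervals, each with endpoint ratio at most $2^{E-2}$. With probability $1-\epsilon$, choose one of them uniformly and call its left endpoint $y$. Use the scale $s=2^e/r$, where the integer $e$ is such that $sy\in[1,2)$. Every cell of $r\mathcal T$ that starts in the chosen interval is mapped by $s$ to a cell of $\mathcal T$ inside $[1,2^E]$, which is a cell of the format. Hence the code tells us whether $\underline x$ lies in the chosen interval, and if so it determines $r\phi(x/r)$. Output this value in that case and $0$ otherwise. This branch contributes $q\psi(x)$ to the mean and at most $qx^2$ to the second moment.

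With probability $\epsilon$, draw $y$ uniformly from $(0,2a')$, use the scale $t_1/y$, and output
\[
2qa'\epsilon^{-1}(1-\psi'(y))\,\mathbf 1\{x\ge y\}.
\]
This branch contributes $q(x-\psi(x))\mathbf 1\{x\le2a'\}$ to the mean. It contributes at most $2q^2a'C_1^2x/\epsilon\le qax$ to the second moment. Adding the two branches proves~\eqref{eq:shrink}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:info}}]
We construct objectives that agree away from their minimizers, so that distant queries give no information.

\emph{Objectives.} Put $\bar c=c/(1-\epsilon)$ and $\delta_i=\epsilon^2\beta_i/(2\bar cH_i)$. Let $\chi_i$ equal $1$ on $[-\delta_i,\delta_i]$, fall linearly to $0$ at $\pm\delta_i(1+1/\epsilon)$, and vanish beyond these points. Let $\theta\in\prod_{i\le p}[-\delta_i,\delta_i]$, and set $\theta_i=0$ and $\chi_i=0$ for $i>p$. Define
\[
F_\theta(w)=\sum_{i\le d}f_i(w_i),\qquad f_i'(x)=\bar c\,(x-\theta_i\chi_i(x)).
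\]
The slopes of $f_i'$ lie in $[\bar c(1-\epsilon),\bar c(1+\epsilon)]$, which is contained in $[c,L]$ for small $\epsilon$. The minimizer is $\theta$. Since $\beta_i^2\le H_i^2\int x^2dP_i$, we have $\|\theta\|^2\le\epsilon^4M/(4c^2)\le D^2$ for small $\epsilon$.

\emph{Gradients.} Given $w$, draw the coordinates independently. If $\chi_i(w_i)=0$, let $g_i=\bar cw_i$. Otherwise let $g_i$ have law $(1+\vartheta_ih_i)P_i$ with $\vartheta_i=f_i'(w_i)/\beta_i$. In the second case, monotonicity of $f_i'$ gives $|f_i'(w_i)|\le2\bar c\delta_i/\epsilon$, so $|\vartheta_i|\le\epsilon/H_i$. By symmetry, this law has total mass $1$, mean $f_i'(w_i)$ and second moment $\int x^2dP_i$. Thus $g$ is an $\epsilon$-tilt and Assumption~\ref{as:g} holds.

\emph{The van Trees argument.} Fix the optimizer's random seed. Given the past, the law $p_\theta(y)$ of a message is polynomial in $\theta$, and its finite support does not depend on $\theta$. Differentiating gives
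\[
\beta_i\,\partial_{\theta_i}\log p_\theta(y)=-\bar c\,\chi_i(w_i)\,\E[u_i\mid Y=y].
\]
Give $\theta$ the prior density $\prod_{i\le p}\delta_i^{-1}\cos^2(\pi\theta_i/(2\delta_i))$. Its Fisher information in coordinate $i$ is $\pi^2/\delta_i^2$. Let $U_i$ be the derivative in $\theta_i$ of the logarithm of the joint density of $\theta$ and the $T$ messages. Integration by parts gives $\E[(\hat w_i-\theta_i)U_i]=1$. Given $\theta$, the scores of the messages are martingale differences. Therefore
\[
\sum_i\beta_i^2\,\E U_i^2\le T\bar c^2J+\pi^2\sum_i\frac{\beta_i^2}{\delta_i^2}\le\bar c^2\Big(TJ+40\,\epsilon^{-4}\sum_iH_i^2\Big).
\]
The Cauchy--Schwarz inequality gives $(\sum_i\beta_i)^2\le\E\|\hat w-\theta\|^2\cdot\sum_i\beta_i^2\E U_i^2$. Averaging over the seed completes the proof.
\end{proof}

For block scaling we need one more fact: choosing among $N$ scales after seeing the gradient adds little information. The second half of its proof is the centroid bound of~\cite{bho}, applied conditionally.

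\begin{lemma}\label{lem:header}
Let the tuples $(u_i,Y_i^1,\dots,Y_i^N)$, $i\le\nu$, be independent. Assume that $|u_i|\le H$ and that each $Y_i^z$ takes finitely many values. Put $Y^z=(Y_i^z)_i$, $\bar u^z=\E[u\mid Y^z]$ and $J_0=\max_z\E\|\bar u^z\|^2$. For every random index $Z\in\{1,\dots,N\}$ and every $\epsilon\in(0,1]$,
\[
\big(\E\|\E[u\mid Z,Y^Z]\|^2\big)^{1/2}\le\big((1+\epsilon)J_0+\epsilon^{-1}H^2\log N\big)^{1/2}+H\sqrt{2\log N}.
\]
\end{lemma}

\begin{proof}
Write $\E[u\mid Z,Y^Z]=\bar u^Z+\Delta$. We bound the two terms separately.

For fixed $z$, the coordinates $\bar u^z_i=\E[u_i\mid Y_i^z]$ are independent and bounded by $H$. Convexity of the exponential gives $\E\exp(\epsilon\|\bar u^z\|^2/H^2)\le\exp((e^\epsilon-1)J_0/H^2)$. Summing over $z$ and applying Jensen's inequality, we get
\[
\E\|\bar u^Z\|^2\le\E\max_z\|\bar u^z\|^2\le(1+\epsilon)J_0+\epsilon^{-1}H^2\log N.
\]

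Next let $\pi(z,y)=\Pr(Z=z\mid Y^z=y)$. Given $Y^z=y$, the $u_i$ are independent. Jensen's inequality and Hoeffding's lemma show that, for every vector $v$,
\[
e^{\langle v,\Delta(z,y)\rangle}\le\E\big[e^{\langle v,u-\bar u^z\rangle}\mid Z=z,\,Y^z=y\big]\le e^{H^2\|v\|^2/2}/\pi(z,y).
\]
Taking $v=\Delta(z,y)/H^2$ gives $\|\Delta(z,y)\|^2\le2H^2\log(1/\pi(z,y))$. Finally, $\E[1/\pi(Z,Y^Z)]\le\sum_{z,y}\Pr(Y^z=y)=N$, so $\E\|\Delta\|^2\le2H^2\log N$.
\end{proof}

\begin{proof}[\textbf{Proof of the upper bounds in Theorems~\ref{thm:fixed} and~\ref{thm:float}}]
Put $\epsilon=1/\Lambda$ and $b_*=\sqrt{MT}/\epsilon$. At each step we make one fresh draw from Lemma~\ref{lem:scale} and use it for all coordinates.

For loss scaling, take $(a,b)=(\epsilon\sqrt{M/d},\,b_*)$.

For block scaling, take $(a,b)=(\epsilon/\sqrt\nu,\,1)$ and use the levels $\sigma_z=2^{z-1}\sqrt{M\nu/d}$ for $z\le N$. For a block $x$, select the least $z$ with $\sigma_z\ge\|x\|$, or $z=N$ if there is none. Use the scale $s/\sigma_z$ and multiply the decoded block by $\sigma_z$. The index $z$ does not depend on $s$. Moreover $\sigma_z\le\max\{\sqrt{M\nu/d},\,2\|x\|\}$, and $\sigma_N\ge\sqrt M\,T/2\ge b_*$ for large $T$.

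In both cases, only coordinates with $|g_i|>b_*$ are biased. Summing~\eqref{eq:shrink} over coordinates and using Cauchy--Schwarz, we obtain
\[
\big\|q^{-1}\E[\tilde g\mid g]-g\big\|\le\|g\|^2/b_*,\qquad \E[\|\tilde g\|^2\mid g]\le q\big((1+2\epsilon)\|g\|^2+\epsilon M\big).
\]
In both cases $\log(b/a)\sim\Lambda$. In Theorem~\ref{thm:fixed}, part (i) of Lemma~\ref{lem:scale} gives $1/q\sim\Lambda/(2\m)$. In Theorem~\ref{thm:float}, part (ii) applies for large $T$ with $\kappa=\lfloor\lambda\rfloor+1>\lambda$, and gives $1/q\sim\kappa/\eta$. In either theorem $1\le1/q=O(\Lambda)$ for large $T$.

Since $\|\nabla F(w_k)\|\le L\|w_k-w_*\|\le2LD$, Lemma~\ref{lem:sgd} applies with
\[
V=(1+3\epsilon)M,\qquad V'=2M_GL^2,\qquad \zeta=O(\epsilon/\sqrt T),\qquad \gamma=O(\Lambda^2)=T^{o(1)}.
\]
The last two terms of its bound are $o(1/T)$. Hence $S\le(1+o(1))/q$.
\end{proof}

\begin{proof}[\textbf{Proof of the lower bounds in Theorems~\ref{thm:fixed} and~\ref{thm:float}}]
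We spread the variance over many bands of magnitudes. The bottom of each band holds most of its probability but carries no signal. This makes a band almost uninformative when it underflows or saturates as a whole.

\emph{Step 1: bands.} Put $\epsilon=1/\Lambda$ and $\Gamma=\Lambda^3$. By Assumption~\ref{as:reg} we can choose integers $B$ with
\[
\log\Lambda=o(\log B),\qquad \log B=o(\min\{\Lambda,\log T\}).
\]
Define
\begin{align*}
l_-&=3-\Big\lfloor\frac{\log T}{2\log B}\Big\rfloor,& l_+&=\Big\lfloor\frac{\log d}{2\log B}\Big\rfloor-1&&\text{for loss scaling},\\
l_-&=2+\Big\lceil\frac{\log\log N}{2\log B}\Big\rceil,& l_+&=\Big\lfloor\frac{\log\nu}{2\log B}\Big\rfloor-1&&\text{for block scaling}.
\end{align*}
In both cases $(l_+-l_-)\log B\sim\Lambda$. Let $\mathcal L$ be any nonempty set of integers in $[l_-,l_+]$, so that $|\mathcal L|\le\Lambda$ for large $T$. Define $\omega>0$ by $2\omega^2|\mathcal L|\log B=M$, and put
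\[
a_l=\omega B^{-l},\qquad W_l=[a_l,Ba_l),\qquad W_l'=[\Gamma a_l,Ba_l).
\]

\emph{Step 2: the laws.} To each $l\in\mathcal L$ with $l\ge1$ we assign $B^{2l}$ coordinates, each with density $a_l^2|x|^{-3}$ on $|x|\in W_l$. The bands $l\in\mathcal L$ with $l\le0$, if any, share one further coordinate, which has density $\omega^2|x|^{-3}$ when $|x|$ lies in their union. Each of these densities has mass at most $1$, and we put the remaining mass at $0$. By the choice of $l_+$ there are enough coordinates. For block scaling they all fit in one block, and we place them there.

Let $h_i(x)=x$ if $|x|\in W_l'$ for a band $l$ of coordinate $i$, and $h_i(x)=0$ otherwise. Let $H_i=\sup|h_i|$. Summed over the coordinates, the densities equal $\omega^2|x|^{-3}$ on the selected bands. Hence
\begin{equation}\label{eq:sums}
\sum_i\int x^2dP_i=M,\qquad \sum_i\beta_i=M\frac{\log(B/\Gamma)}{\log B}\sim M,\qquad \sum_iH_i^2\le\omega^2(TB^{-4}+\Lambda B^2).
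\end{equation}
In particular $40\epsilon^{-4}T^{-1}\sum_iH_i^2=o(\omega^2)$.

\emph{Step 3: information at a fixed scale.} Fix an $\epsilon$-tilt and a scale $s$, and let $Y_i=Q(sX_i)$. For a tilted coordinate and a code $y$,
\[
\E[u_i\mathbf 1\{Y_i=y\}]=\int h_i(x)\Pr(y\mid x)\,dP_i,\qquad \Pr(Y_i=y)\ge(1-\epsilon)\int\Pr(y\mid x)\,dP_i.
\]
Sum over the coordinates, the two signs and the indices $j$. On the shared coordinate, separate the bands with the inequality $(\sum_lx_l)^2/\sum_ly_l\le\sum_lx_l^2/y_l$. With $0/0=0$, this gives
\begin{equation}\label{eq:Psi}
\sum_i\E\big(\E[u_i\mid Y_i]\big)^2\le\frac{2\omega^2}{1-\epsilon}\sum_{l\in\mathcal L}\sum_{j=0}^n\Psi_{jl},\qquad
\Psi_{jl}=\frac{\big(\int_{W_l'}K_j(sx)\,x^{-2}dx\big)^2}{\int_{W_l}K_j(sx)\,x^{-3}dx}.
\end{equation}
If $t_j/s\in W_l$, enlarge $W_l'$ to $W_l$ and apply~\eqref{eq:cell} to get $\Psi_{jl}\le2\tau_j$. If $t_j/s\notin W_l$ and $\Psi_{jl}\ne0$, then the cell $[t_j/s,t_{j+1}/s)$ contains $[a_l,\Gamma a_l]$. For each $l$ there is at most one such $j$, and it satisfies
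\[
\Psi_{jl}\le\frac{(\Gamma a_l)^{-2}}{\frac12a_l^{-2}(1-\Gamma^{-2})}=\frac2{\Gamma^2-1}.
\]
These terms sum to $o(1)$. Define
\[
\m_{\mathcal L}=\sup_{s>0}\ \sum_{j=1}^n\tau_j\,\mathbf 1\Big\{t_j/s\in\bigcup_{l\in\mathcal L}W_l\Big\}.
\]
We have $\m_{\mathcal L}\ge\tau_n=1$. So the left side of~\eqref{eq:Psi} is at most $(1+o(1))\,4\omega^2\m_{\mathcal L}$, uniformly over tilts, scales and formats.

\emph{Step 4: all optimizers.} For loss scaling, independence gives $\E[u_i\mid Y]=\E[u_i\mid Y_i]$. Hence $J\le(1+o(1))\,4\omega^2\m_{\mathcal L}$. For block scaling, the messages of the other blocks are independent of the chosen block. Apply Lemma~\ref{lem:header} to that block with $Y_i^z=Q(s_zX_i)$ and $H=2\max_iH_i$. The choice of $l_-$ gives $H^2\log N\le4\omega^2B^{-2}$, so the same bound on $J$ holds. Lemma~\ref{lem:info} and~\eqref{eq:sums} now give
\begin{equation}\label{eq:master}
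S\ge(1-o(1))\frac{M}{4\omega^2\m_{\mathcal L}}=(1-o(1))\frac{|\mathcal L|\log B}{2\m_{\mathcal L}}.
\end{equation}

\emph{Step 5: choice of bands.} For Theorem~\ref{thm:fixed}, let $\mathcal L$ contain all integers in $[l_-,l_+]$ and use $\m_{\mathcal L}\le\m$.

For Theorem~\ref{thm:float}, take $\kappa=\lfloor\lambda\rfloor+1$ indices with spacing $\lceil\log\rho/\log B\rceil+1$. They fit in $[l_-,l_+]$ for large $T$, because either $\kappa=1$ or $0<\kappa-1<\lambda$. Points of two different selected bands have ratio greater than $\rho$. So for each $s$ the points $t_j/s$ meet at most one selected band. A band spans $\log_2B$ octaves, and each octave of $\mathcal T$ contributes $\frac12\eta\log2$ to the sum of the $\tau_j$. Only $O(1)$ cells of the format are not cells of $\mathcal T$, and each contributes at most $1$. Thus $\m_{\mathcal L}\le\frac12\eta\log B+O(1)$, and~\eqref{eq:master} gives $S\ge(1-o(1))\kappa/\eta$.
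\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sr}}]
Now $K_j$ is the piecewise linear function that equals $1$ at $v_j$, equals $0$ at the other grid points, and is constant beyond $v_n$. For $j\ge2$, direct integration gives
\[
I_j=\ell_j-\ell_{j+1},\qquad I_j'=\frac{1/v_{j-1}-1/v_{j+1}}{2v_j},\qquad I_j^2/I_j'=2\tau_j^{\sr}.
\]

\emph{Upper bound.} Repeat the proof of Lemma~\ref{lem:scale}(i) with $\phi_0=\phi_1=0$ and $r_1=b/v_1$. It gives~\eqref{eq:shrink} with $q=2\m^{\sr}/(\log(b/a)+O(1))$. The rest of the upper bound is unchanged.

\emph{Lower bound.} Let $\mathcal L$ contain all integers in $[l_-,l_+]$. Inequality~\eqref{eq:Psi} and Lemmas~\ref{lem:info} and~\ref{lem:header} still apply, because the coordinates are rounded independently. It remains to show that $\sum_{j,l}\Psi_{jl}\le2\m^{\sr}+o(1)$, uniformly in $s$.

Let $j\ge2$. If $v_{j-1}/s\ge Ba_l$, then $\Psi_{jl}=0$. For at most one $l$ we have $v_{j-1}/s\in W_l$. For that $l$,
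\[
\Psi_{jl}\le\frac{G_2(sBa_l)^2}{G_3(sBa_l)},\qquad\text{where }G_m(y)=\int_0^yK_j(t)\,t^{-m}dt.
\]
The derivative of $G_2^2/G_3$ is $(G_2/G_3)\,K_j(y)\,y^{-3}\,(2y-G_2/G_3)$. It is nonnegative because $G_2(y)\le yG_3(y)$. Letting $y\to\infty$ gives $\Psi_{jl}\le2\tau_j^{\sr}$.

In all remaining cases, either $j\le1$ or $v_{j-1}/s<a_l$. Put $x_0=\Gamma a_l$ and $\varrho=K_j(sx_0)$. Once $\sqrt\Gamma\ge v_n/v_1$, the function $K_j(sx)/x$ is nonincreasing for $x\ge x_0/\sqrt\Gamma$. Hence $K_j(sx)\le\min\{1,\varrho x/x_0\}$ for $x\ge x_0$, and $K_j(sx)\ge\varrho x/x_0$ on $[x_0/\sqrt\Gamma,x_0]$. If $\varrho=0$ then $\Psi_{jl}=0$. Otherwise
\[
\Psi_{jl}\le\frac{\big(\varrho\,x_0^{-1}(1+\log(1/\varrho))\big)^2}{\varrho\,x_0^{-2}(\sqrt\Gamma-1)}\le\frac2{\sqrt\Gamma-1}.
\]
There are at most $(n+1)\Lambda$ such terms and $\sqrt\Gamma=\Lambda^{3/2}$, so they sum to $o(1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:rules}}]
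\emph{Part (i).} The set $\{2^et_j:e\in\mathbb Z,\ 1\le j\le n\}$ is locally finite in $(0,\infty)$. So it misses some interval $[x_0-r,x_0+r]\subset(0,\sqrt M]$ with $r>0$. Use the objectives from the proof of Lemma~\ref{lem:info} with $p=1$ and a fixed small $\epsilon$. Take $\delta_1\le D$ so small that $|f_1'|\le r$ wherever $\chi_1>0$. At such points let $g_1=f_1'(w_1)\pm x_0$ with equal probabilities, and in all other cases return exact partial derivatives. The law of every message is then independent of $\theta$. Comparing $\theta_1=\delta_1$ with $\theta_1=-\delta_1$ shows that the minimax error is at least $\delta_1^2$.

\emph{Part (ii).} Let $p=\nu-1$ and $x_0=\sqrt{M/(10p)}$. For $i\le p$, let $P_i$ be uniform on $\{\pm x_0,\pm3x_0\}$. Take $h_i(3x_0)=1$ and $h_i(x_0)=-1$, so that $\beta_i=x_0$ and $H_i=1$. These laws use a second moment of $M/2$.

In the proof of Lemma~\ref{lem:info}, change coordinate $\nu$ as follows. If $|\bar cw_\nu|<\sqrt{M/2}$, let $g_\nu$ take the values $\pm\sqrt{M/2}$ with mean $\bar cw_\nu$. Assumption~\ref{as:g} still holds, and this coordinate is independent of $\theta$ and of the other coordinates. The sup norm of the first block is now determined by $w$ and is at least $\sqrt{M/2}$. So its scale $s$ carries no information, and the rest of that proof applies. Moreover,
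\[
\varrho:=\frac{sx_0}{v_1}\le\varrho_0:=\frac{v_n}{v_1\sqrt{5p}}\le\frac16.
\]
For each sign, the index $1$ has $P_i$-probability $\varrho$ and the index $0$ has $P_i$-probability $\frac12-\varrho$. The integral of $h_i$ over either event is $\pm\varrho/2$. For $\epsilon\le1/4$, each coordinate therefore contributes at most
\[
\frac2{1-\epsilon}\Big(\frac\varrho4+\frac{3\varrho^2}4\Big)\le\varrho_0
\]
to $J$. Letting $T\to\infty$ and then $\epsilon\to0$ gives
\[
\liminf_{T\to\infty}S\ge\frac{p^2x_0^2}{Mp\varrho_0}=\frac1{10\varrho_0}\ge\frac{v_1\sqrt{\nu-1}}{5v_n}.\qedhere
\]
\end{proof}

\end{document}
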